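# A sharp convergence criterion and a larger relaxation range for the two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng and Vong proved that the two-step modulus-based matrix splitting method converges for horizontal linear complementarity problems with $H_+$-matrices whose off-diagonal entries are linked in sign and size. We replace this link by a column criterion under which the residual contracts. For matrices with positive diagonals, we find a necessary and sufficient condition for convergence under all $H$-compatible splittings and all simultaneous off-diagonal sign changes. We also enlarge the convergence domain of accelerated overrelaxation. For successive overrelaxation with the standard parameter matrix, on the Zheng–Vong class with absolute Jacobi radius at most $\mu$, the relaxation bound $2/(1+\mu)$ is improved for every $0<\mu<1$. The best bound is $2/(1+\sqrt{2\mu-1})$ when $\mu\ge 5/9$, and $4/(2+\mu)-O(\mu^3)$ as $\mu\to0$.

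**Keywords** Horizontal linear complementarity problem · Two-step modulus-based method · $H$-compatible splitting · Overrelaxation

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP).

Modulus-based matrix splitting methods for the LCP are due to Bai [2]. Their two-step form is due to Zhang [14] and was studied further in [5]. For the HLCP, Mezzadri and Galligani introduced projected methods [8] and modulus-based methods [9]. The latter were analyzed for $H_+$-matrices in [16] and for lubrication problems in [10, 18]. A parallel two-step variant is given in [15], and iterations for the extended HLCP in [7].

The closest work is that of Zheng and Vong [17], who proposed the two-step method for (1). Let $A,B$ be $H_+$-matrices, let $\Omega=(\omega_{jj})$ be the positive diagonal parameter matrix, and let $D$ be a positive diagonal matrix with $\langle A\rangle De>0$. Their main theorem [17, Theorem 1] gives convergence when

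- (I) all four splittings are $H$-compatible;
- (II) $|b_{ij}|\omega_{jj}\le|a_{ij}|$ and $a_{ij}b_{ij}\ge0$ for $i\ne j$;

and

$$\Omega e>D_B^{-1}D_Ae-D_B^{-1}D^{-1}\langle A\rangle De. \tag{2}$$

For accelerated overrelaxation (AOR), [17, Theorem 2] requires (II), $\Omega\ge D_AD_B^{-1}$ and

$$0<\beta\le\alpha<1/\rho\big[(D_A+D_B\Omega)^{-1}(D_B\Omega+|C_A|)\big]. \tag{3}$$

They ask whether (II) can be weakened and whether the range of $\alpha$ can be enlarged.

We answer both questions affirmatively. After recalling the method in Section 2, we prove the following in Section 3.

- Theorem 1 is a convergence criterion that needs neither (I) nor (II).
- Theorem 2 replaces (II) and (2) by one condition. It is necessary and sufficient for convergence under all $H$-compatible splittings and all simultaneous off-diagonal sign changes.
- Theorem 3 removes (II) from the AOR result. It also multiplies $|C_A|$ in (3) by a factor that is less than one when $\alpha>1$ and $\beta>0$.
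- Theorem 4 treats $\beta=\alpha$ and $\Omega=D_AD_B^{-1}$, over all pairs satisfying (II) and $\rho(D_A^{-1}|C_A|)\le\mu<1$. It finds the best bound on $\alpha$ exactly for $\mu\ge5/9$, and to within $0.1$ otherwise.

The bound (3) is already sharp for the one-step method, so Theorems 3 and 4 must use cancellation between the two half-steps. For linear systems, the corresponding improvement of the Alefeld–Varga bound [1] for symmetric overrelaxation is due to Neumaier and Varga [12], and the value $2/(1+\sqrt{2\mu-1})$ is theirs. To our knowledge no such result was known for modulus-based iterations, even for the LCP. The modulus term changes the answer: for $\mu\le1/2$ the linear method converges for all $0<\alpha<2$ [12], while the modulus-based method does not. Section 4 gives examples and Section 5 concludes.

We use the following notation. Inequalities, absolute values, maxima and minima of matrices are entrywise, $\circ$ is the entrywise product, $e$ is the all-ones vector, and $\rho$ is the spectral radius. Write $A=D_A-L_A-U_A=D_A-C_A$, with $D_A$ diagonal and $L_A,U_A$ strictly lower and upper triangular. The comparison matrix is $\langle A\rangle=|D_A|-|C_A|$.

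A $Z$-matrix has nonpositive off-diagonal entries, and it is a nonsingular $M$-matrix if it has a nonnegative inverse. We call $A$ an $H$-matrix if $\langle A\rangle$ is a nonsingular $M$-matrix, and an $H_+$-matrix if its diagonal is also positive. Every $H$-matrix is nonsingular [3].

A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$. When $A$ has positive diagonal, this means exactly that $m_{ii}\ge a_{ii}$ and that $m_{ij}$ lies between $0$ and $a_{ij}$ for $i\neq j$.

## 2 Two-step method

Fix a positive diagonal matrix $\Omega$ and $\gamma>0$, and put $\widetilde B=B\Omega=(\tilde b_{ij})$. The substitution

$$z=\gamma^{-1}(|x|+x),\qquad r=\gamma^{-1}\Omega(|x|-x) \tag{4}$$

maps $\mathbb R^n$ onto the nonnegative complementary pairs, with inverse $x=\frac\gamma2(z-\Omega^{-1}r)$. It turns (1) into the equation [9]

$$R(x):=(A+\widetilde B)x+(A-\widetilde B)|x|+\gamma q=0.$$

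**Method 1** [17] For $p=1,2$, take splittings $A=M_{A_p}-N_{A_p}$ and $B=M_{B_p}-N_{B_p}$, and set $M_p=M_{A_p}+M_{B_p}\Omega$. Starting from $x^{(0)}$, solve

$$\begin{cases}M_1(x^{(k+\frac12)}-x^{(k)})=-R(x^{(k)}),\\ M_2(x^{(k+1)}-x^{(k+\frac12)})=-R(x^{(k+\frac12)})\end{cases} \tag{5}$$

for $k=0,1,\dots$, and obtain $(z^{(k)},r^{(k)})$ from (4).

This is [17, Method 2] in residual form. The two-step modulus-based AOR (TMAOR) method is the case

$$M_1=\tfrac1\alpha\big(D_A+D_{\widetilde B}-\beta(L_A+L_{\widetilde B})\big),\qquad M_2=\tfrac1\alpha\big(D_A+D_{\widetilde B}-\beta(U_A+U_{\widetilde B})\big).$$

For $\beta=\alpha$ it is the two-step modulus-based successive overrelaxation (TMSOR) method.

We say that the method *converges globally* if $M_1,M_2$ are nonsingular and, for every $q$, problem (1) has a unique solution to which the iterates converge R-linearly from every $x^{(0)}$.

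## 3 Convergence analysis

Two known facts are needed.

**Lemma 1** [3] *For a $Z$-matrix $K$, the following are equivalent:*

- *$K$ is a nonsingular $M$-matrix;*
- *$Ku>0$ for some $u>0$;*
- *$v^TK>0$ for some $v>0$;*
- *$K+tI$ is nonsingular for all $t\ge0$.*

For diagonal $\Lambda$ with $0\le\Lambda\le I$, put $G_\Lambda=A\Lambda+\widetilde B(I-\Lambda)$.

**Lemma 2** [13] *Problem (1) has a unique solution for every $q$ if and only if every $G_\Lambda$ is nonsingular.*

For any $x,y$ there is such a $\Lambda$ with $|x|-|y|=(2\Lambda-I)(x-y)$. Then

$$R(x)-R(y)=2G_\Lambda(x-y). \tag{6}$$

**Theorem 1** *Suppose there are positive vectors $v_1,v_2$ such that, for both $G=A$ and $G=\widetilde B$,*

$$v_2^T|M_1-2G|<v_1^T\langle M_1\rangle,\qquad v_1^T|M_2-2G|<v_2^T\langle M_2\rangle. \tag{7}$$

*Then Method 1 converges globally. If $\eta_1,\eta_2<1$ are the largest componentwise ratios of left side to right side in the first and second inequality, then*

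$$v_1^T|R(x^{(k+1)})|\le\eta_1\eta_2\,v_1^T|R(x^{(k)})|. \tag{8}$$

*Proof* By (7) and Lemma 1, $M_1$ and $M_2$ are $H$-matrices, hence nonsingular. Put $T_p(\Lambda)=I-2G_\Lambda M_p^{-1}$.

Each column of $G_\Lambda$ is a convex combination of the corresponding columns of $A$ and $\widetilde B$. Hence $v_2^T|M_1-2G_\Lambda|\le\eta_1v_1^T\langle M_1\rangle$. For $w=M_1d$ we have $\langle M_1\rangle|d|\le|w|$, so

$$v_2^T|T_1(\Lambda)w|=v_2^T|(M_1-2G_\Lambda)d|\le\eta_1v_1^T\langle M_1\rangle|d|\le\eta_1v_1^T|w|.$$

Likewise $v_1^T|T_2(\Lambda)w|\le\eta_2v_2^T|w|$. By (5) and (6), $R(x^{(k+1)})=T_2(\Lambda')T_1(\Lambda)R(x^{(k)})$ for some $\Lambda,\Lambda'$. This proves (8).

A left null vector of $G_\Lambda$ would be a left eigenvector of the contraction $T_2(\Lambda)T_1(\Lambda)$ with eigenvalue one. So every $G_\Lambda$ is nonsingular, and $R$ has a unique zero $x^*$ by Lemma 2. The inverses $G_\Lambda^{-1}$ are bounded by compactness. Thus (6) and (8) give $x^{(k)}\to x^*$ R-linearly. □

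Condition (7) is a system of linear inequalities in $v_1,v_2$. The identities $m-|m-2g|=2\min\{g,m-g\}$ and $|m|+|m-2g|=2\max\{|g|,|m-g|\}$ give the following form for $v_1=v_2$.

**Corollary 1** *Method 1 converges globally if there is $v>0$ such that*

$$v_j\min\{g_{jj},m_{jj}-g_{jj}\}>\sum_{i\ne j}v_i\max\{|g_{ij}|,|m_{ij}-g_{ij}|\} \tag{9}$$

*for all $j$, all $(g_{ij})\in\{A,\widetilde B\}$ and all $(m_{ij})\in\{M_1,M_2\}$.*

With suitable splittings, this reaches the largest class of $H_+$-pairs that any condition on $|A|$ and $|B|$ could reach.

**Corollary 2** *Let $A,B$ be $H_+$-matrices and $\Omega=D_AD_B^{-1}$.*

*(a) Suppose $v^T\langle A\rangle>0$ and $v^T\langle B\rangle>0$ for some $v>0$. Then Method 1 converges globally whenever, for both $M_1$ and $M_2$, we have $m_{jj}\ge2a_{jj}$ and each off-diagonal $m_{ij}$ lies between $0$ and $2a_{ij}$ and between $0$ and $2\tilde b_{ij}$.*

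*(b) If there is no such $v$, the HLCP with matrices $\langle A\rangle,\langle B\rangle$ fails to have a unique solution for some $q$.*

*Proof* In (a), condition (9) reads $v^T\langle A\rangle>0$ and $v^T\langle B\rangle\Omega>0$.

In (b), Ville's theorem of the alternative gives $y,y'\ge0$ with $y+y'\ne0$ and $\langle A\rangle y+\langle\widetilde B\rangle y'\le0$. Choose $\Lambda$ with $y=\Lambda(y+y')$. The $Z$-matrix $\langle A\rangle\Lambda+\langle\widetilde B\rangle(I-\Lambda)$ maps $y+y'$ to a nonpositive vector, so it is not a nonsingular $M$-matrix. The least real eigenvalue of a $Z$-matrix is continuous, so the segment from this matrix to $\langle A\rangle$ contains a singular matrix. Now apply Lemma 2. □

*Remark 1* Diagonal dominance of both matrices, and of their column representatives, was used for the HLCP in [8, 11]. A common left vector is also a familiar tool for switched positive systems [6]. Applying it to the residual is what lets one norm serve two different splittings.

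We now give the exact form of [17, Theorem 1]. Define the $Z$-matrix $K=(k_{ij})$ by

$$k_{jj}=\min\{a_{jj},\tilde b_{jj}\},\qquad k_{ij}=-\max\{|a_{ij}|,|\tilde b_{ij}|,|a_{ij}-\tilde b_{ij}|\}\quad(i\ne j).$$

A *sign change* of $(A,B)$ is a pair $(\Sigma\circ A,\Sigma\circ B)$, where $\Sigma$ has entries $\pm1$ and unit diagonal. Sign changes preserve $K$, the $H_+$-property, (II) and (2).

**Theorem 2** *Let $A,B$ have positive diagonals and let $\Omega$ be a positive diagonal matrix. The following are equivalent:*

*(a) $K$ is a nonsingular $M$-matrix;*

*(b) for every sign change of $(A,B)$ and every choice of $H$-compatible splittings of the resulting matrices, Method 1 converges globally.*

*Proof* Assume (a) and take $v>0$ with $v^TK>0$. Since sign changes preserve $K$, it suffices to treat $(A,B)$. For $H$-compatible splittings, $m_{jj}\ge a_{jj}+\tilde b_{jj}$ and

$$m_{ij}=t_{ij}a_{ij}+t'_{ij}\tilde b_{ij},\qquad t_{ij},t'_{ij}\in[0,1]\quad(i\neq j).$$

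At the four corners of $[0,1]^2$, the difference $m_{ij}-\tilde b_{ij}$ takes the values

$$0,\quad a_{ij},\quad-\tilde b_{ij},\quad a_{ij}-\tilde b_{ij}, \tag{10}$$

and $m_{ij}-a_{ij}$ takes their negatives. So the minimum in (9) is at least $k_{jj}$, and each maximum is at most $|k_{ij}|$. Corollary 1 gives (b).

Now suppose (a) fails. By Lemma 1, $(K+tI)d=0$ for some $t\ge0$ and $d\ne0$. Let the $j$th column of $G$ be that of $\widetilde B$ if $a_{jj}\le\tilde b_{jj}$, and that of $A$ otherwise.

Use the same splittings in both half-steps, so that $M_1=M_2=M$. Give $M_{A_p}$ and $M_{B_p}$ the diagonals $D_A+tI$ and $D_B$. By (10) we can choose $t_{ij},t'_{ij}\in\{0,1\}$ with $|m_{ij}-g_{ij}|=|k_{ij}|$. Negating both $a_{ij}$ and $b_{ij}$ negates $m_{ij}-g_{ij}$. After a sign change we therefore have $M-G=K+tI$, and so $Md=Gd$.

If $M$ is singular, (b) fails. Otherwise choose $x^*$ with $|x^*|>|d|$, with $x_j^*<0$ exactly when column $j$ was taken from $\widetilde B$. Choose $q$ so that $R(x^*)=0$. Then

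$$R(x^*\pm d)=\pm2Gd=\pm2Md\ne0.$$

Each half-step of (5) exchanges $x^*+d$ and $x^*-d$. From $x^{(0)}=x^*+d$, the sequence $x^{(k)}$ stays at a point that is not a solution, so (b) fails. □

*Remark 2* Under (II), $K=\min\{D_A,D_B\Omega\}-|C_A|$, and (2) says that $(D_B\Omega-|C_A|)De>0$. With $\langle A\rangle De>0$ this gives $KDe>0$. So [17, Theorem 1] is a special case of Theorem 2.

In general $2K=\langle A\rangle+\langle\widetilde B\rangle-|A-\widetilde B|$. The sufficiency of (a) can therefore also be obtained by adapting the estimates in [17]. Theorem 1 goes further: it can apply when (a) fails for every $\Omega$, as Example 2 shows.

We turn to the TMAOR method. Put $c=\alpha-1$ and

$$\kappa(\alpha)=\begin{cases}1,&0<\alpha\le1,\\[1mm] \dfrac{1-c^2}{1+c^2},&1<\alpha\le\frac32,\\[3mm] \max\Big\{\dfrac{2(1-c)^2}{1+c^2},\dfrac{1-c+c^2}{4c}\Big\}^{1/2},&\frac32<\alpha<2.\end{cases}$$

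For $1<\alpha<2$ we have $\kappa(\alpha)<1$. On this range write

$$\sigma=\frac{1+c}{1-c},\qquad g=\frac{(1+c)^2}{1+c^2},\qquad\Gamma=\kappa(\alpha)\sigma.$$

The function $g$ increases from $1$ to $2$, and

$$\Gamma=g\quad(c\le\tfrac12),\qquad\Gamma^2=\max\Big\{2g,\frac{\sigma^2}4+\frac{\alpha^2}{4c}\Big\}\quad(c>\tfrac12). \tag{11}$$

In particular $\Gamma\ge g>1$.

We shall estimate the whole history of each error component, using the small-gain and truncation technique of feedback theory [4]. For $f\in\ell^2(\mathbb Z)$, let $f_0=(f(2m))_m$ and $f_1=(f(2m+1))_m$. With $\|\cdot\|$ the $\ell^2$-norm, define the norm

$$\mathcal N(f)=\max\{\|f_0\|,\|f_1\|,\|f\|/\sqrt t\},\qquad t=\begin{cases}2,&0<c\le\frac13,\\ \frac54,&\frac13<c\le\frac12,\\ 1,&\frac12<c<1.\end{cases}$$

The third entry is redundant when $t=2$, and the first two are redundant when $t=1$. Define also

$$(\mathcal Hu)(k)=\alpha\sum_{l\ge0}(-c)^lu(k-1-l),$$

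$$(P_Lf)(2m)=(P_Lf)(2m+1)=f(2m+1),\qquad(P_Uf)(2m-1)=(P_Uf)(2m)=f(2m).$$

Thus $w=\mathcal Hu$ solves $w(k+1)+cw(k)=\alpha u(k)$.

**Lemma 3** *Let $1<\alpha<2$, $P\in\{P_L,P_U\}$ and $f,\nu\in\ell^2(\mathbb Z)$ with $|\nu|\le|f|$. Then*

*(a) $\mathcal N(\mathcal H\nu)\le\sigma\mathcal N(f)$;*

*(b) $\mathcal N(\mathcal HPf)\le\Gamma\mathcal N(f)$;*

*(c) $\mathcal N(\mathcal H(Pf+\nu))\le2\Gamma\mathcal N(f)$.*

*Proof* A unit shift preserves $\mathcal N$, commutes with $\mathcal H$ and exchanges $P_L$ with $P_U$. So let $P=P_L$ and $\mathcal N(f)=1$. Put $X=\|f_0\|$ and $Y=\|f_1\|$, so that $X,Y\le1$ and $X^2+Y^2\le t$.

Take Fourier transforms in $m$, with the forward shift acting as multiplication by $\lambda$, $|\lambda|=1$. For $w=\mathcal Hu$,

$$\hat w_0=\frac{\alpha(\hat u_1-c\hat u_0)}{\lambda-c^2},\qquad\hat w_1=\frac{\alpha(\lambda\hat u_0-c\hat u_1)}{\lambda-c^2}. \tag{12}$$

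We use Parseval's identity and the bound $\alpha/|\lambda-c^2|\le1/(1-c)$. We also use that a quotient of affine functions of $\operatorname{Re}\lambda$ with positive denominator is largest at $\lambda=1$ or $\lambda=-1$.

(a) By (12), $\|w_0\|\le(Y+cX)/(1-c)\le\sigma$, and likewise $\|w_1\|\le\sigma$. The kernel of $\mathcal H$ has $\ell^1$-norm $\sigma$, so $\|w\|\le\sigma\|f\|$.

(b) Here $u_0=u_1=f_1$, so

$$\hat w_0=\frac{1-c^2}{\lambda-c^2}\hat f_1,\qquad\hat w_1=\frac{\alpha(\lambda-c)}{\lambda-c^2}\hat f_1.$$

Evaluating the squared multipliers and their sum at $\lambda=\pm1$ gives $\|w_0\|\le1$, $\|w_1\|\le g$ and $\|w\|^2\le2g$. It remains to see that $2g\le t\Gamma^2$. For $t=2$ this follows from $g\ge1$, for $t=\frac54$ from $g\ge\frac85$, and for $t=1$ from (11).

(c) Let $w=\frac12\mathcal H(Pf+\nu)$. By (12),

$$\hat w_0=\frac{\alpha[(1-c)\hat f_1+\hat\nu_1-c\hat\nu_0]}{2(\lambda-c^2)},\qquad\hat w_1=\frac{\alpha[(\lambda-c)\hat f_1+\lambda\hat\nu_0-c\hat\nu_1]}{2(\lambda-c^2)}.$$

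The triangle inequality gives

$$\|w_0\|\le\frac{(2-c)Y+cX}{2(1-c)}. \tag{13}$$

For any $s>0$, the Cauchy–Schwarz inequality gives

$$|(\lambda-c)\hat f_1+\lambda\hat\nu_0-c\hat\nu_1|^2\le\big(|\lambda-c|^2/s+\alpha\big)\big(s|\hat f_1|^2+|\hat\nu_0|^2+c|\hat\nu_1|^2\big).$$

Comparing $\lambda=1$ and $\lambda=-1$, we obtain

$$\|w_1\|^2\le\max\Big\{\frac{(1-c)^2/s+\alpha}{4(1-c)^2},\ \frac{g^2}4\Big(\frac1s+\frac1\alpha\Big)\Big\}\big((s+c)Y^2+X^2\big). \tag{14}$$

For a third estimate, let $h$ equal $f$ at odd indices and zero at even ones. Then $(Pf)(k)=h(k)+h(k+1)$ and $\|h\|=Y$. Transforming in $k$, with variable $\zeta$, gives

$$\hat w=\frac{\alpha[(1+\zeta)\hat h+\hat\nu]}{2(\zeta+c)}.$$

Since $|\zeta+c|^2=c|1+\zeta|^2+(1-c)^2$, Cauchy–Schwarz yields

$$|(1+\zeta)\hat h+\hat\nu|^2\le|\zeta+c|^2\Big(\frac{|\hat h|^2}c+\frac{|\hat\nu|^2}{(1-c)^2}\Big).$$

Therefore

$$\frac{\|w\|^2}t\le\frac{\sigma^2}4+\frac{\alpha^2}{4ct}. \tag{15}$$

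*Case $c\le\frac13$.* By (13), and by (14) with $s=\alpha$,

$$\|w_0\|^2,\ \|w_1\|^2\le\max\Big\{\frac{1+c^2}{(1-c)^2},\,g^2\Big\}.$$

This maximum is $g^2$, because

$$(1+c)^4(1-c)^2-(1+c^2)^3=2c(1-2c-2c^2-2c^3+c^4)\ge\tfrac{2c}{27}.$$

*Case $\frac13<c\le\frac12$.* Here

$$(1-c)g-\Big(1-\frac c4\Big)=\frac{c\,(\frac54-2c-\frac34c^2)}{1+c^2}\ge0,$$

so $(1-c)g\ge1-\frac c4\ge\frac78$. From $X^2+Y^2\le\frac54$ we get $X+2Y\le\frac52$. Hence

$$(2-c)Y+cX=c(X+2Y)+(2-3c)Y\le2-\tfrac c2,$$

and (13) gives $\|w_0\|\le g$.

Next take $s=1$ in (14). As $(1+c)Y^2+X^2\le\frac54+c$,

$$\|w_1\|^2\le\max\Big\{\frac{\frac52+\frac34c+\frac14c^2+c^3}{4(1-c)^2},\frac78g^2\Big\}\le\max\Big\{\frac{(7/8)^2}{(1-c)^2},g^2\Big\}=g^2.$$

Finally put $\xi=c+1/c\in[\frac52,\frac{10}3]$. The right side of (15) is $\sigma^2(\frac14+\frac{\xi-2}5)$, while $g^2=\sigma^2(1-4/\xi^2)$. The inequality $\frac14+\frac{\xi-2}5\le1-4/\xi^2$ holds at the endpoints, where it reads $\frac7{20}\le\frac9{25}$ and $\frac{31}{60}\le\frac{16}{25}$. By concavity it holds between them.

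*Case $c>\frac12$.* Here $t=1$, and (15) and (11) give $\|w\|\le\Gamma$. □

**Theorem 3** *Let $A,B$ have positive diagonals and let $\Omega$ be a positive diagonal matrix. Let $0<\alpha<2$ and $0\le\beta\le\alpha$, and put $\theta=\beta/\alpha$ and $\kappa_\theta=1-\theta+\theta\kappa(\alpha)$. Define*

$$\Delta=\min\Big\{D_A,\ D_{\widetilde B},\ \tfrac1\alpha(D_A+D_{\widetilde B})-\max\{D_A,D_{\widetilde B}\}\Big\}.$$

*Let $W$ have zero diagonal and off-diagonal entries*

$$w_{ij}=\kappa_\theta\max\{|a_{ij}|,|\tilde b_{ij}|\}+\begin{cases}0,&a_{ij}b_{ij}\ge0,\\ (1-\kappa_\theta)\min\{|a_{ij}|,|\tilde b_{ij}|\},&a_{ij}b_{ij}<0.\end{cases}$$

*If $\Delta-W$ is a nonsingular $M$-matrix, then the TMAOR method converges globally.*

*Proof* The matrices $M_1,M_2$ are triangular with positive diagonals. Put $E=\max\{|C_A|,|C_{\widetilde B}|\}$ and $d_i=a_{ii}+\tilde b_{ii}$, and take $v>0$ with $v^T(\Delta-W)>0$.

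If $\alpha\le1$, then $W=E$. The minimum in (9) is at least $\Delta_{jj}$. Each off-diagonal $m_{ij}$ is $0$ or $\theta(a_{ij}+\tilde b_{ij})$, so each maximum in (9) is at most $E_{ij}$. Corollary 1 applies.

Let $\alpha>1$. Then

$$\Delta_{ii}=\frac{d_i}\alpha-\max\{a_{ii},\tilde b_{ii}\}=\frac{d_i}{2\sigma}-\frac{|a_{ii}-\tilde b_{ii}|}2\le\frac{\min\{a_{ii},\tilde b_{ii}\}}\sigma. \tag{16}$$

Also $W\ge E/\sigma$, since $\kappa_\theta\sigma\ge\Gamma>1$. Hence $v^T(\min\{D_A,D_{\widetilde B}\}-E)>0$, and every $G_\Lambda$ is an $H$-matrix. By Lemma 2, $R$ has a unique zero $x^*$.

For $k\ge0$ put $\varepsilon(k)=x^{(k/2)}-x^*$ and $\nu(k)=|x^{(k/2)}|-|x^*|$. Extend both by zero to $k<0$, so that $|\nu|\le|\varepsilon|$. Let $P_{ij}=P_L$ for $j<i$ and $P_{ij}=P_U$ for $j>i$. Row $i$ of (5) says that

$$\varepsilon_i(k+1)+c\,\varepsilon_i(k)=\alpha u_i(k)\qquad(k\ge0), \tag{17}$$

where

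$$d_iu_i=(\tilde b_{ii}-a_{ii})\nu_i-\sum_{j\ne i}\Big[(a_{ij}+\tilde b_{ij})\big(\theta P_{ij}\varepsilon_j+(1-\theta)\varepsilon_j\big)+(a_{ij}-\tilde b_{ij})\nu_j\Big]. \tag{18}$$

Formula (18) defines $u_i$ on all of $\mathbb Z$. It vanishes for $k\le-2$, and $u_i(-1)$ is linear in $\varepsilon(0)$. Thus

$$\varepsilon_i(k)=(\mathcal Hu_i)(k)+(-c)^k\big(\varepsilon_i(0)-\alpha u_i(-1)\big)\qquad(k\ge0). \tag{19}$$

Fix $k_0\ge0$. Let $\bar\varepsilon,\bar\nu$ be $\varepsilon,\nu$ set to zero for $k>k_0$, and define $\bar u$ from them by (18). Then $\bar u(k)=u(k)$ for $k<k_0$, so $\mathcal H\bar u_i$ and $\mathcal Hu_i$ agree up to index $k_0$. Put $y_i=\mathcal N(\bar\varepsilon_i)<\infty$. Since $\mathcal N$ is monotone in absolute values, (19) gives

$$y_i\le\mathcal N(\mathcal H\bar u_i)+C_1\|\varepsilon(0)\|. \tag{20}$$

Here and below, the constants are independent of $k_0$ and $x^{(0)}$.

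Consider the $j$th bracket in (18) for the truncated sequences. Put $s_\pm=|a_{ij}\pm\tilde b_{ij}|$ and $s=\min\{s_+,s_-\}$. Up to sign, and with $\nu'=\pm\bar\nu_j$, the bracket equals

$$\theta\big[(s_+-s)P_{ij}\bar\varepsilon_j+s(P_{ij}\bar\varepsilon_j+\nu')+(s_--s)\nu'\big]+(1-\theta)(s_+\bar\varepsilon_j+s_-\nu').$$

By Lemma 3, its image under $\mathcal H$ has $\mathcal N$-norm at most

$$\sigma\Big\{\theta\big[\kappa(\alpha)(s_++s)+s_--s\big]+(1-\theta)(s_++s_-)\Big\}y_j=2\sigma w_{ij}y_j.$$

The equality holds because $s_++s_-=2E_{ij}$, while $s_--s$ is $2\min\{|a_{ij}|,|\tilde b_{ij}|\}$ if $a_{ij}b_{ij}<0$ and zero otherwise. So (20) becomes

$$y_i\le\frac\sigma{d_i}\Big(|a_{ii}-\tilde b_{ii}|y_i+2\sum_{j\ne i}w_{ij}y_j\Big)+C_1\|\varepsilon(0)\|.$$

By (16), $(\Delta-W)y\le C_2\|\varepsilon(0)\|e$. Multiply by $(\Delta-W)^{-1}\ge0$ and let $k_0\to\infty$ to get

$$\sum_{k\ge0}\|x^{(k)}-x^*\|^2\le C_3\|x^{(0)}-x^*\|^2.$$

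Restarting at $x^{(m)}$, the tails $S_m=\sum_{k\ge m}\|x^{(k)}-x^*\|^2$ satisfy $S_m\le C_3(S_m-S_{m+1})$. They therefore decay geometrically. □

**Corollary 3** *Let $A,B$ be $H_+$-matrices satisfying (II), with $\Omega\ge D_AD_B^{-1}$. The TMAOR method converges globally if $0<\beta\le\alpha<2$ and*

$$\alpha\,\rho\big[(D_A+D_B\Omega)^{-1}(D_B\Omega+\kappa_\theta|C_A|)\big]<1.$$

*Proof* For $\alpha\le1$, $\Delta-W=\langle A\rangle$. For $\alpha>1$, $\Delta-W=\frac1\alpha(D_A+D_B\Omega)-(D_B\Omega+\kappa_\theta|C_A|)$. In each case this is a nonsingular $M$-matrix. □

The spectral radius in (3) is at least $\frac12$, so (3) forces $\alpha<2$. Hence Corollary 3 contains [17, Theorem 2].

To assess sharpness, take $\Omega=D_AD_B^{-1}$. For $0<\mu<1$, let $\mathcal C(\mu)$ be the class of pairs of $H_+$-matrices, of any order, that satisfy (II) and $\rho(D_A^{-1}|C_A|)\le\mu$. Let $\alpha^*(\mu)$ be the largest number such that the TMSOR method converges globally on all of $\mathcal C(\mu)$ whenever $0<\alpha<\alpha^*(\mu)$. Condition (3) gives $\alpha^*(\mu)\ge2/(1+\mu)$.

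**Theorem 4** *(a) If $\frac59\le\mu<1$, then*

$$\alpha^*(\mu)=\frac2{1+\sqrt{2\mu-1}}.$$

*(b) If $0<\mu<\frac59$, then $\frac32\le\alpha^*(\mu)\le\frac4{2+\mu}$. For $\mu\le\frac12$, moreover,*

$$\frac4{2+\mu/\sqrt{1-9\mu^2/8}}\le\alpha^*(\mu)\le\frac4{2+\mu}. \tag{21}$$

*In particular, $\alpha^*(\mu)>2/(1+\mu)$ for every $0<\mu<1$.*

*Proof* *Lower bounds.* On $\mathcal C(\mu)$ we have $\Delta-W=\langle A\rangle$ for $\alpha\le1$, and $\Delta-W=\sigma^{-1}(D_A-\Gamma|C_A|)$ for $1<\alpha<2$. By Theorem 3 the method converges globally if $\alpha\le1$ or $\mu\Gamma<1$.

For $1<\alpha\le\frac32$, $\Gamma=g$ increases to $\frac95$. When $\mu>\frac12$, the root of $\mu g=1$ in $(1,2)$ is $\alpha=2/(1+\sqrt{2\mu-1})$. This gives the lower bound in (a) and the bound $\frac32$ in (b).

For $\alpha>\frac32$ and $\mu\le\frac12$, we have $2g<4\le\mu^{-2}$ and $\alpha^2/(4c)\le\frac98$. By (11) it suffices that $\sigma^2/4+\frac98<\mu^{-2}$. Since $\alpha=2/(1+\sigma^{-1})$, this is the lower bound in (21).

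*Upper bound in (a).* This is the linear obstruction of [12], for which we give a direct real example. Let $1<\alpha<2$ with $\mu g>1$. Take $A=B=I-J$, where $J_{i,i-1}=\mu$ for $2\le i\le n$, $J_{1n}=-\mu$, and all other entries vanish. This pair lies in $\mathcal C(\mu)$, and (17) is linear.

Seek a solution with $\varepsilon(2m)=\lambda^mx$ and $\varepsilon(2m+1)=\lambda^my$, where $\lambda<0$. The algebra of (12) reduces (17) to

$$x_i=\frac{\mu(1-c^2)}{\lambda-c^2}y_{i-1},\qquad y_i=\frac{\mu\alpha(\lambda-c)}{\lambda-c^2}y_{i-1}\qquad(i\ge2),$$

$$x_1=-\frac{\mu\alpha(\lambda-c)}{\lambda-c^2}x_n,\qquad y_1=-\frac{\mu\lambda(1-c^2)}{\lambda-c^2}x_n.$$

There is a solution with $y_1=1$, and hence with $x\neq0$, if

$$\Phi(\lambda):=\Big(\frac{\mu\alpha(\lambda-c)}{\lambda-c^2}\Big)^{n-2}\frac{\mu^2(1-c^2)^2|\lambda|}{(\lambda-c^2)^2}=1.$$

At $\lambda=-1$ the first factor is $(\mu g)^{n-2}$, so $\Phi(-1)>1$ for large $n$. For fixed $n$, $\Phi(\lambda)\to0$ as $\lambda\to-\infty$. Thus $\Phi(\lambda)=1$ for some $\lambda<-1$, and the corresponding iterates are unbounded.

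*Upper bound in (b).* Let $\alpha=4/(2+\mu)$, so that $\alpha\mu/2=1-c$. Take

$$A=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad B=I,\qquad q=\frac4\gamma e.$$

Then $x^*=-2e$. In the negative orthant, the errors $x,y,x'$ at three successive half-step indices satisfy

$$y_1=-cx_1,\qquad y_2=-cx_2+(1-c)(y_1-x_1),$$

$$x_2'=-cy_2,\qquad x_1'=-cy_1+(1-c)(x_2'-y_2).$$

These relations give $(1,c)\mapsto(-c,-1)\mapsto(1,c)$, and the corresponding iterates are all negative. Hence $x^{(0)}=x^*+(1,c)^T$ produces a constant sequence different from $x^*$.

The last assertion follows by comparing each lower bound with $2/(1+\mu)$. □

*Remark 3* The gain requires both sweeps. Take $A=B=\begin{pmatrix}1&\mu\\-\mu&1\end{pmatrix}$, $\Omega=I$ and $\beta=\alpha=2/(1+\mu)$. Then $(M_1-A)e=0$, so the forward sweep alone has eigenvalue $-1$. Thus (3) cannot be improved on $\mathcal C(\mu)$ for the one-step method.

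*Remark 4* The extra term in $W$ for entries of opposite sign cannot be dropped. Take $A=I-J$ and $B=I+J$ with $J=\begin{pmatrix}0&\mu\\ \mu&0\end{pmatrix}$, together with $\Omega=I$ and $\alpha=2/(1+\mu)$. Then $M_1=M_2=(1+\mu)I$ and $(M_1-B)e=0$. The iteration stalls as in the proof of Theorem 2.

## 4 Numerical examples

The numbers in this section are evaluations of the proved criteria, not results of computer runs. Table 1 compares Theorem 4 with (3).

**Table 1** Bounds on $\alpha^*(\mu)$, rounded to three decimals

| $\mu$ | Lower bound from (3) | New lower bound | Upper bound |
|---|---|---|---|
| 0.90 | 1.053 | 1.056 | 1.056 |
| 0.75 | 1.143 | 1.172 | 1.172 |
| 0.60 | 1.250 | 1.382 | 1.382 |
| 5/9 | 1.286 | 1.500 | 1.500 |
| 0.50 | 1.333 | 1.545 | 1.600 |
| 0.25 | 1.600 | 1.770 | 1.778 |
| 0.10 | 1.818 | 1.904 | 1.905 |

*Example 1* Consider [17, Example 1] with both shifts equal to $4$:

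$$B=I_m\otimes\operatorname{tridiag}(-1,8,-1),\qquad A=B+\operatorname{tridiag}(-1,0,-1)\otimes I_m,\qquad\Omega=\tau I.$$

For $\tau=1$ the pair lies in $\mathcal C(\frac12)$. So the TMSOR method converges globally for $0<\alpha\le1.54$ and every $m$. The bound listed in [17, Table 2] is $1.33$.

For $\tau=1.2$, assumption (II) fails, but Theorem 3 still applies. For $\alpha\le1$ we have $(\Delta-W)e\ge3.6e$. For $\alpha>1$,

$$(\Delta-W)e\ge\big(17.6/\alpha-9.6-4.4\kappa(\alpha)\big)e.$$

The coefficient decreases on $(1,1.34]$ and exceeds $0.04$ at the right endpoint. Hence the method converges globally for $0<\alpha\le1.34$.

*Example 2* Let $A=\operatorname{tridiag}(-0.6,1,-0.3)$ and $B=A^T$, with $n\ge5$. For every $\Omega$, the sub- and superdiagonal entries of $|C_K|D_K^{-1}$ are at least $0.6$. Its spectral radius is therefore at least $1.2\cos\frac\pi{n+1}>1$. So $K$ is never a nonsingular $M$-matrix, and by Remark 2 no choice of $\Omega$ meets the hypotheses of [17, Theorem 1].

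Nevertheless, Corollary 2 applies with $v=e$ and $\Omega=I$. It shows that the TMAOR method converges globally for $\alpha=1$ and $0\le\beta\le\frac23$.

## 5 Conclusions

Assumption (II) of [17] has been replaced by a column criterion for given splittings. For arbitrary $H$-compatible splittings we obtained a necessary and sufficient condition. Its necessity concerns the whole family of sign changes, not an individual pair with given splittings. Estimating the two sweeps together enlarges the TMAOR domain and gives the exact TMSOR threshold on $\mathcal C(\mu)$ for $\mu\ge5/9$.

For $\mu<5/9$ we have only two-sided bounds, whose gap is at most $0.1$ and is $O(\mu^3)$ as $\mu\to0$. The exact threshold in that range is not settled here. Neither is the convergence of the TMSOR method for the lubrication problem in [17, Example 3].

## References

1. Alefeld, G., Varga, R.S.: Zur Konvergenz des symmetrischen Relaxationsverfahrens. Numer. Math. **25**, 291–295 (1976)
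2. Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)
3. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
4. Desoer, C.A., Vidyasagar, M.: Feedback Systems: Input-Output Properties. Academic Press, New York (1975)
5. Fang, X., Fu, S., Gu, Z.: On the convergence of two-step modulus-based matrix splitting iteration method. Open Math. **19** (2021). https://doi.org/10.1515/math-2021-0132
6. Knorn, F., Mason, O., Shorten, R.: On linear co-positive Lyapunov functions for sets of linear positive systems. Automatica **45**, 1943–1947 (2009)
7. Li, C.-X., Wu, S.-L.: The extended horizontal linear complementarity problem: iterative methods and error analysis. arXiv:2509.14491 (2025)
8. Mezzadri, F., Galligani, E.: Splitting methods for a class of horizontal linear complementarity problems. J. Optim. Theory Appl. **180**, 500–517 (2019)
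9. Mezzadri, F., Galligani, E.: Modulus-based matrix splitting methods for horizontal linear complementarity problems. Numer. Algorithms **83**, 201–219 (2020)
10. Mezzadri, F., Galligani, E.: On the convergence of modulus-based matrix splitting methods for horizontal linear complementarity problems in hydrodynamic lubrication. Math. Comput. Simul. (2020). https://doi.org/10.1016/j.matcom.2020.01.014
11. Mezzadri, F., Galligani, E.: A generalization of irreducibility and diagonal dominance with applications to horizontal and vertical linear complementarity problems. Linear Algebra Appl. **621**, 214–234 (2021)
12. Neumaier, A., Varga, R.S.: Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to $H$-matrices. Linear Algebra Appl. **58**, 261–272 (1984)
13. Sznajder, R., Gowda, M.S.: Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695–715 (1995)
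14. Zhang, L.-L.: Two-step modulus-based matrix splitting iteration method for linear complementarity problems. Numer. Algorithms **57**, 83–99 (2011)
15. Zhang, Y., Zheng, H., Vong, S., Lu, X.: A two-step parallel iteration method for large sparse horizontal linear complementarity problems. Appl. Math. Comput. **438**, 127609 (2023)
16. Zheng, H., Vong, S.: On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices. Appl. Math. Comput. **369**, 124890 (2020)
17. Zheng, H., Vong, S.: A two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems. Numer. Algorithms **86**, 1791–1810 (2021)
18. Zheng, H., Vong, S.: On the modulus-based successive overrelaxation iteration method for horizontal linear complementarity problems arising from hydrodynamic lubrication. Appl. Math. Comput. **402**, 126165 (2021)
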